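# Norm attainment and the exact step-size threshold for split variational inclusions with nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen and Chen proved strong convergence of a viscosity method for a split variational inclusion and a nonexpansive semigroup, with step size below $1/\|A\|^2$. We study the steps $(2+c\alpha_n)/\|A\|^2$, where the viscosity weights $\alpha_n$ satisfy their conditions and the averaging times $s_n$ tend to infinity. If the linear operator $A$ does not attain its norm, the method converges strongly for all solvable problems if and only if $c$ is smaller than an explicit constant $\kappa_h>0$. For $c\ge\kappa_h$ we construct a problem on which every sequence of iterates is unbounded. If $A$ attains its norm, no real $c$ works, provided that the dimension is at least two and $\liminf\alpha_ns_n>0$. For linear semigroups and any $A\neq0$, convergence holds below a second constant $\kappa_a\ge\kappa_h$ and can fail above it. The two constants are a harmonic and an arithmetic mean, and their ratio can be arbitrarily large.

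**MSC:** 47H09; 47H20; 47J25

**Keywords:** split variational inclusion; nonexpansive semigroup; step size; norm-attaining operator; counterexample

## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a nonzero bounded linear operator, and $L=\|A\|^2$. We say that $A$ *attains its norm* if $\|Av\|=\|A\|$ for some unit vector $v$. A *nonexpansive semigroup* $\mathscr T=\{T(s):s\ge0\}$ on $H_1$ is a family of 1-Lipschitz self-mappings with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. Its set of common fixed points is $\operatorname{Fix}(\mathscr T)$, and its means are

$$M_sx=\frac1s\int_0^sT(t)x\,dt .$$

Let $B_1$ and $B_2$ be maximal monotone operators on $H_1$ and $H_2$, with resolvents $J_\lambda^{B_i}=(I+\lambda B_i)^{-1}$, where $\lambda>0$. The split variational inclusion, a case of a problem of Moudafi [1], asks for a point of

$$\mathscr Z=\{x\in H_1: 0\in B_1x,\ 0\in B_2(Ax)\}.$$

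In 2012, Byrne *et al.* [2] proved that, if $\mathscr Z\ne\emptyset$ and $0<\epsilon<2/L$, the iteration

$$x_{n+1}=J_\lambda^{B_1}\big[x_n+\epsilon A^*(J_\lambda^{B_2}-I)Ax_n\big] \tag{1.1}$$

converges weakly to a point of $\mathscr Z$. Kazmi and Rizvi [3] added a nonexpansive mapping and a viscosity term. In 2015, Wen and Chen [4] combined this with the method of Marino and Xu [5] and obtained

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)\,W_nJ_\lambda^{B_1}\big[x_n+\epsilon_n A^*(J_\lambda^{B_2}-I)Ax_n\big]. \tag{1.2}$$

Here $f$ is $\rho$-Lipschitz with $0<\rho<1$, $B$ is bounded and linear with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma<\bar\gamma/\rho$. The scheme has two forms:

- in the *semigroup form*, $W_n=M_{s_n}$ and $\Omega=\operatorname{Fix}(\mathscr T)\cap\mathscr Z$;
- in the *mapping form*, $W_n=T$ is a nonexpansive mapping and $\Omega=\operatorname{Fix}(T)\cap\mathscr Z$.

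If $\Omega\ne\emptyset$, we denote by $q$ the unique point of $\Omega$ with $\langle(B-\gamma f)q,q-w\rangle\le0$ for all $w\in\Omega$. We always assume that $\alpha_n\in(0,1)$, $s_n>0$ and

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty,\qquad s_n\to\infty. \tag{1.3}$$

**Theorem WC** ([4, Theorems 3.2 and 3.4]) *Let $\Omega\neq\emptyset$, $\epsilon_n\equiv\epsilon\in(0,1/L)$ and $|s_n-s_{n-1}|=o(\alpha_ns_n)$. Then both forms of* (1.2) *converge strongly to $q$.*

Passing from $1/L$ to $2/L$ is routine, because the mapping in (1.1) is averaged for $\epsilon<2/L$. At $\epsilon=2/L$ it is still nonexpansive, so [5] covers this step when $W_n=I$. It need not be averaged, however, and this matters once it is composed with another mapping.

The closest earlier result that we know at the endpoint is linear. Krasnosel'skii [6] showed that successive approximations for a solvable equation $x=Sx+y$, with $S$ self-adjoint and $\|S\|=1$, converge when $-1$ is not an eigenvalue of $S$. For Landweber's method with step $2/L$, this is the condition that $A$ does not attain its norm. Later work includes strongly convergent forward-backward methods with variable steps [7], and sharp thresholds for vanishing resolvent parameters in viscosity methods [8]. To our knowledge, the published convergence theorems for (1.2) keep the step below $2/L$.

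We locate the limit on the step to the order of $\alpha_n$. For $c\in\mathbb R$ we take

$$\epsilon_n=\frac{2+c\alpha_n}{L}. \tag{1.4}$$

Put $C=\frac12(B+B^*)-\gamma\rho I$ and $S_\eta=\{v:\|v\|=1,\ \|Av\|^2\ge(1-\eta)L\}$, and define

$$\kappa_h=\lim_{\eta\downarrow0}\inf_{v\in S_\eta}\frac1{\langle C^{-1}v,v\rangle},\qquad 
\kappa_a=\lim_{\eta\downarrow0}\inf_{v\in S_\eta}\langle Cv,v\rangle .$$

The definitions are in the spirit of Stampfli's maximal numerical range [9]. Since $C\ge(\bar\gamma-\gamma\rho)I$, the Cauchy-Schwarz inequality gives $0<\bar\gamma-\gamma\rho\le\kappa_h\le\kappa_a$.

Fix $A,B,\gamma,\rho,\lambda,\{\alpha_n\}$ and $\{s_n\}$. Call $c$ *admissible* if $x_n\to q$ for all $B_1,B_2,f,x_1$ and all semigroups or mappings in a given class, whenever $\Omega\ne\emptyset$. We prove the following.

| Class | $A$ does not attain its norm | $A$ attains its norm |
|---|---|---|
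| Nonexpansive semigroups | admissible exactly for $c<\kappa_h$ | no $c$ is admissible, if $\dim H_1\ge2$ and $\liminf\alpha_ns_n>0$ |
| Nonexpansive mappings | admissible exactly for $c<\kappa_h$ | no $c$ is admissible |
| Linear nonexpansive semigroups | admissible for $c<\kappa_a$, not for $c>\kappa_a$ | admissible for $c<\kappa_a$, not for $c>\kappa_a$ |

The main result is the exact threshold $\kappa_h$ (Theorems 3.2 and 3.3). It shows that every step may exceed $2/L$ when $A$ does not attain its norm. Theorem 3.3 also shows the cost of steps of the form (1.4) for such $A$: the residual of the split constraint can decay arbitrarily slowly.

## 2 Preliminaries

We use two standard facts from [10]. A resolvent $J$ and its complement $I-J$ are firmly nonexpansive. If $V$ is nonexpansive, $x_j\rightharpoonup z$ and $x_j-Vx_j\to0$, then $Vz=z$ (demiclosedness). For a closed subspace $X$, we write $\partial\iota_X$ for its normal cone operator, whose resolvent is the projection $P_X$.

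Put

$$\mu=\bar\gamma-\gamma\rho,\qquad b(x)=\langle Cx,x\rangle\ge\mu\|x\|^2,\qquad N=I-L^{-1}A^*A .$$

Then $0\le N\le I$, and $A$ attains its norm if and only if $\ker N\ne\{0\}$. A sequence of unit vectors is *norming* if $\langle Nv_j,v_j\rangle\to0$, or equivalently $Nv_j\to0$. Its weak cluster points lie in $\ker N$. Each of $\kappa_h$ and $\kappa_a$ is the limit of its defining expression along some norming sequence.

We also write

$$J=J_\lambda^{B_1},\quad D=I-J_\lambda^{B_2},\quad g=L^{-1}A^*DA,\quad U=J(I-2g),\quad e(x)=\langle g(x),x\rangle-\|g(x)\|^2 .$$

**Lemma 2.1** ([11]; see [4, Lemma 2.2]) *If $\mathscr T$ is a nonexpansive semigroup on a bounded closed convex set $\Gamma$, then for every $t\ge0$,*

$$\lim_{s\to\infty}\ \sup_{x\in\Gamma}\|M_sx-T(t)M_sx\|=0 .$$

The second part of the next lemma is the usual argument of nonlinear ergodic theory, which goes back to Baillon [12].

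**Lemma 2.2** *Let $\{x_n\}$ be bounded, let $\Lambda_m$ be a block of $m$ consecutive indices, and let $z$ be a weak cluster point of $\bar x_m=\frac1m\sum_{i\in\Lambda_m}x_i$.*

(i) *If a closed convex set $\Gamma$ contains all weak cluster points of all sequences $\{x_{i_m}\}$ with $i_m\in\Lambda_m$, then $z\in\Gamma$.*

(ii) *If $V:H_1\to H_1$ is nonexpansive and $\max_{i\in\Lambda_m}\|x_{i+1}-Vx_i\|\to0$, then $Vz=z$.*

*Proof* (i) Otherwise there is $\xi$ with $\langle\xi,z\rangle>\sup_\Gamma\langle\xi,\cdot\rangle$. Choosing $i_m$ to maximize $\langle\xi,x_i\rangle$ on $\Lambda_m$ produces a weak cluster point outside $\Gamma$.

(ii) Uniformly for $i\in\Lambda_m$,

$$\|x_{i+1}-Vz\|^2\le\|x_i-z\|^2+o(1)=\|x_i-Vz\|^2+2\langle x_i-z,Vz-z\rangle-\|Vz-z\|^2+o(1).$$

Averaging gives $\|Vz-z\|^2\le2\langle\bar x_m-z,Vz-z\rangle+o(1)$. The right side tends to zero along a subsequence. □

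**Lemma 2.3** *There is an absolute constant $K_0$ such that every linear nonexpansive semigroup satisfies*

$$\|x-M_sx\|^2\le K_0(\|x\|^2-\|M_sx\|^2),\qquad x\in H_1,\ s>0 .$$

*Proof* After complexification, the semigroup is the compression of a strongly continuous unitary group $e^{it\Theta}$ on a larger space [13, Theorem I.8.1]. The mean of this group is $\phi(s\Theta)$, where $\phi(t)=(e^{it}-1)/(it)$ and $\phi(0)=1$.

The quotient $|1-\phi|^2/(1-|\phi|^2)$ is continuous for $t\ne0$, tends to $3$ at zero and tends to $1$ at infinity. Let $K_0$ be its supremum. The spectral theorem gives the inequality for $\phi(s\Theta)$. Projecting onto the original space does not increase the left side or decrease the right side. □

The next lemma replaces averagedness. Part (iii) does not require $g(x_j)$ to tend to zero in norm.

**Lemma 2.4** *Suppose that $0\in\mathscr Z$.*

(i) *The mapping $g$ is firmly nonexpansive, $g(0)=0$, and $e(x)\ge\langle Ng(x),g(x)\rangle\ge0$.*

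(ii) *$\mathscr Z=\{z:g(z)=0,\ Jz=z\}=\operatorname{Fix}(U)$.*

(iii) *If $A$ does not attain its norm, $x_j\rightharpoonup z$ and $e(x_j)\to0$, then $g(x_j)\rightharpoonup0$ and $g(z)=0$.*

*Proof* (i) Let $d=DAx-DAy$ and $\xi=L^{-1}A^*d=g(x)-g(y)$. Firm nonexpansiveness of $D$, followed by expansion of the squares, gives

$$\langle\xi,x-y\rangle\ge L^{-1}\|d\|^2=\|\xi\|^2+\langle N\xi,\xi\rangle+L^{-1}\|d-A\xi\|^2. \tag{2.1}$$

Since $D0=0$, all the assertions follow.

(ii) By (2.1), $\langle g(z),z\rangle\le0$ implies $DAz=0$. This proves the first equality, and hence $\mathscr Z\subset\operatorname{Fix}(U)$. If $Uz=z$, then $-2g(z)\in\lambda B_1z$. As $0\in B_10$, monotonicity gives $\langle g(z),z\rangle\le0$. Therefore $g(z)=0$ and $Jz=z$.

(iii) The sequence $g_j=g(x_j)$ is bounded and $Ng_j\to0$. Since $N$ is injective, $g_j\rightharpoonup0$. Expanding $\|g_j-g(z)\|^2\le\langle g_j-g(z),x_j-z\rangle$, we obtain

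$$\|g(z)\|^2\le e(x_j)+\langle g_j,2g(z)-z\rangle-\langle g(z),x_j-z\rangle\to0 .\qquad\square$$

The last two lemmas provide the parts of our counterexamples. The first uses a transport equation with a nonlinear birth law, of the kind studied in population dynamics [14].

**Lemma 2.5** *Let $X$ be a separable infinite-dimensional Hilbert space, $z\in X$ a unit vector and $\omega>0$. There is a nonexpansive semigroup on $X$ with fixed point set $[0,\infty)z$ such that*

$$\big\|M_sx-\|x\|z\big\|\le\frac{2\|x\|}{\omega s},\qquad x\in X,\ s>0 .$$

*Proof* Identify $X$ with $L^2((0,\infty),2\omega e^{-2\omega t}dt)$ so that $z$ is the constant function $1$. Define

$$(T(s)x)(t)=\begin{cases}\|x\|,&t\le s,\\ x(t-s),&t>s.\end{cases}$$

The orbits are continuous, by continuity of translation, and

$$\|T(s)x-T(s)y\|^2=(1-e^{-2\omega s})(\|x\|-\|y\|)^2+e^{-2\omega s}\|x-y\|^2 .$$

Thus $T(s)$ is nonexpansive. Taking $y=0$ shows that it preserves norms, which gives the semigroup law. Nonnegative constants are fixed. Taking $y=\|x\|z$ gives $\|T(s)x-\|x\|z\|\le2e^{-\omega s}\|x\|$, and both remaining assertions follow. □

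**Lemma 2.6** *Let $\{\hat v_j\}$ be a weakly null norming sequence with $b(\hat v_j)\to\kappa$ and $\langle C^{-1}\hat v_j,\hat v_j\rangle\to1/\kappa'$. Let $\eta_k\in(0,1/2]$. There are unit vectors $v_k,z_k\in H_1$, an orthonormal sequence $\{d_k\}$ in $H_2$ and numbers $\ell_k\in[1-\eta_k,1]$ such that*

$$A^*d_k=\sqrt{\ell_kL}\,v_k,\qquad|b(v_k)-\kappa|\le\eta_k,\qquad|b(z_k)-\kappa'\langle z_k,v_k\rangle^2|\le\eta_k .$$

*Moreover, the spaces $Y_k=\operatorname{span}\{v_k,z_k\}$ satisfy $Y_k\perp(Y_l+BY_l)$ for $k\ne l$, and their common orthogonal complement is infinite-dimensional.*

*Proof* The vectors $\hat d_j=A\hat v_j/\sqrt L$ and $\hat z_j=C^{-1}\hat v_j/\|C^{-1}\hat v_j\|$ are weakly null. They satisfy

$$\|\hat d_j\|\to1,\qquad \frac{A^*\hat d_j}{\sqrt L}-\hat v_j=-N\hat v_j\to0,\qquad b(\hat z_j)=\frac{\langle\hat z_j,\hat v_j\rangle^2}{\langle C^{-1}\hat v_j,\hat v_j\rangle}.$$

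At step $k$, let $Y=\sum_{l<k}(Y_l+BY_l+B^*Y_l)$. Let $z_k$ be the normalized projection of $\hat z_j$ onto $Y^\perp$. Let $d_k$ be the normalized projection of $\hat d_j$ onto $(AY+\operatorname{span}\{d_l:l<k\})^\perp$. Define $\ell_k$ and the unit vector $v_k$ by $A^*d_k=\sqrt{\ell_kL}\,v_k$. Then $v_k\perp Y$.

The subspaces removed are finite-dimensional. Hence, as $j\to\infty$, we have $z_k-\hat z_j\to0$, $v_k-\hat v_j\to0$ and $\ell_k\to1$. A sufficiently large $j$ gives the required estimates. To make the common complement infinite-dimensional, run the construction with each $\eta_k$ repeated twice and keep every second term. □

In this situation, take

$$B_2=\partial\iota_{\{d_k:\,k\ge1\}^\perp}.\qquad\text{Then}\qquad Dy=\sum_k\langle y,d_k\rangle d_k,\quad g(x)=\sum_k\ell_k\langle x,v_k\rangle v_k. \tag{2.2}$$

If $v\in\ker N$ is a unit vector, the same formulas hold with the single term $v_1=v$, $d_1=Av/\sqrt L$, $\ell_1=1$.

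## 3 Main results

In this section $\{x_n\}$ is generated by (1.2), subject to (1.3) and (1.4). We write

$$\tau_n=2+c\alpha_n,\quad g_n=g(x_n),\quad y_n=x_n-\tau_ng_n,\quad u_n=Jy_n,\quad w_n=W_nu_n,$$

so that $x_{n+1}=w_n+\alpha_n(\gamma f(x_n)-Bw_n)$.

In convergence proofs we may assume $q=0$. Indeed, translate $H_1$ by $q$ and $H_2$ by $Aq$, and replace $f$ by $f(\cdot+q)-Bq/\gamma$. This leaves $A$, $B$, $\rho$ and any linear semigroup unchanged. With $h=\gamma f(0)$, we then have $\langle h,w\rangle\le0$ on $\Omega$. Set

$$r_n=\|x_n\|^2,\qquad\Delta_n=2\tau_ne(x_n)+\|y_n\|^2-\|w_n\|^2 .$$

Below, $K$ denotes constants independent of $n$, and estimates are asserted for large $n$. Expanding $\|y_n\|^2$ and using firm nonexpansiveness of $J$ gives

$$\|w_n\|^2=r_n+c\alpha_n\tau_n\|g_n\|^2-\Delta_n, \tag{3.1}$$

$$\Delta_n\ge e(x_n)+\|y_n-u_n\|^2+\big(\|u_n\|^2-\|w_n\|^2\big). \tag{3.2}$$

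All three terms on the right of (3.2) are nonnegative. Since $\|g_n\|\le\|x_n\|$ and $\|w_n\|\le\|y_n\|$, we also have

$$\|x_{n+1}-w_n\|\le K\alpha_n(1+\|x_n\|). \tag{3.3}$$

Suppose that $\{x_n\}$ is bounded in the semigroup form. Then (3.3), Lemma 2.1 on a ball centered at $0$, and demiclosedness show that

$$\text{every weak cluster point of }\{x_n\}\text{ lies in }\operatorname{Fix}(\mathscr T). \tag{3.4}$$

**Proposition 3.1** *Let $q=0$. Then $x_n\to0$ if the following two conditions hold.*

(H1) *There are $\theta\in[0,1)$ and $\sigma\in[0,1]$ such that, for large $n$,*

$$c\|g_n\|^2\le\theta\big[\sigma b(x_n)+(1-\sigma)b(x_{n+1})\big]+K\Delta_n+K\alpha_n(1+r_n).$$

(H2) *If $\{x_n\}$ is bounded and $\Lambda_m$ are blocks of $m$ consecutive indices with $\min\Lambda_m\to\infty$ and $\sum_{i\in\Lambda_m}\Delta_i\to0$, then all weak cluster points of $\frac1m\sum_{i\in\Lambda_m}x_i$ lie in $\Omega$.*

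*Proof* By (3.1), $r_n\le\|w_n\|^2+\Delta_n+K\alpha_nr_n$. Therefore

$$\begin{aligned}2\langle\gamma f(x_n)-Bw_n,w_n\rangle&\le2\langle h,w_n\rangle+\gamma\rho(r_n+\|w_n\|^2)-2\langle Bw_n,w_n\rangle\\&\le2\langle h,w_n\rangle-2b(w_n)+\gamma\rho\Delta_n+K\alpha_nr_n .\end{aligned}$$

Expand $\|x_{n+1}\|^2$, insert this estimate and (3.1), and use (3.3) to replace $w_n$ by $x_{n+1}$. We obtain

$$r_{n+1}\le r_n-\tfrac12\Delta_n+2\alpha_n\big[c\|g_n\|^2-b(x_{n+1})+\langle h,x_{n+1}\rangle\big]+K\alpha_n^2(1+r_n).$$

Put $E_n=r_n+2\theta\sigma\alpha_nb(x_n)$, so that $r_n\le E_n\le2r_n$ for large $n$. Insert (H1) and add $2\theta\sigma\alpha_{n+1}b(x_{n+1})$ to both sides. The coefficient of $b(x_{n+1})$ on the right becomes $2\theta\sigma(\alpha_{n+1}-\alpha_n)-2(1-\theta)\alpha_n$. With $a=(1-\theta)\mu$ and $\beta_n=|\alpha_{n+1}-\alpha_n|$, it follows that

$$E_{n+1}\le E_n-\tfrac14\Delta_n+\alpha_n\big[2\langle h,x_{n+1}\rangle-aE_{n+1}+K\alpha_n(1+E_n)\big]+K\beta_nE_{n+1}. \tag{3.5}$$

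We first show that $\{x_n\}$ is bounded. For large $R$ and $n$, the bracket in (3.5) is negative whenever $E_{n+1}\ge\max\{E_n,R\}$. Hence

$$\max\{E_{n+1},R\}\le(1-K\beta_n)^{-1}\max\{E_n,R\},$$

and boundedness follows from $\sum\beta_n<\infty$.

Next, fix $\eta>0$. We claim that there is $m$ such that, for all large $n$,

$$\frac1m\sum_{j=0}^{m-1}\langle h,x_{n+j+1}\rangle\le\eta+m\sum_{j=0}^{m-1}\Delta_{n+j}. \tag{3.6}$$

Otherwise, for each $m$, (3.6) fails at some $n_m\ge m$. The left side is bounded, so $\sum_{j<m}\Delta_{n_m+j}\to0$. Shifting a block by one index changes its mean by $O(1/m)$. Thus (H2) produces $z\in\Omega$ with $\langle h,z\rangle\ge\eta$, a contradiction.

Finally, let $\bar E_n=\frac1m\sum_{j<m}E_{n+j}$ and average (3.5) over $n,\dots,n+m-1$. The brackets are bounded, so replacing their factors $\alpha_{n+j}$ by $\alpha_n$ causes an error that is summable in $n$. By (3.6), and since $2m\alpha_n\le1/(4m)$ eventually,

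$$(1+a\alpha_n)\bar E_{n+1}\le\bar E_n+3\eta\alpha_n+\beta_n',\qquad\beta_n'\ge0,\quad\sum\beta_n'<\infty .$$

Thus $G_n=\max\{\bar E_n-3\eta/a,0\}$ satisfies $G_{n+1}\le G_n/(1+a\alpha_n)+\beta_n'$. Since $\sum\alpha_n=\infty$, we get $G_n\to0$. Also, (3.5) gives $E_{n+1}\le E_n+o(1)$, so $E_{n+m}\le\bar E_n+o(1)$. Consequently $\limsup E_n\le3\eta/a$. As $\eta$ is arbitrary, $x_n\to0$. □

**Theorem 3.2** *Suppose that $A$ does not attain its norm, $\Omega\ne\emptyset$ and $c<\kappa_h$. Under* (1.3) *and* (1.4), *both forms of* (1.2) *converge strongly to $q$.*

*Proof* Let $q=0$. Choose $c'$ with $\max\{c,0\}<c'<\kappa_h$, and $\eta>0$ such that $\langle C^{-1}v,v\rangle\le1/c'$ on $S_\eta$. If $\langle Ng_n,g_n\rangle\le\eta\|g_n\|^2$, then

$$\|g_n\|^4\le\langle g_n,x_n\rangle^2\le\langle C^{-1}g_n,g_n\rangle\,b(x_n)\le\|g_n\|^2b(x_n)/c'.$$

Otherwise $\|g_n\|^2\le e(x_n)/\eta$ by Lemma 2.4(i). In both cases,

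$$c'\|g_n\|^2\le b(x_n)+(c'/\eta)\Delta_n .$$

This gives (H1) with $\sigma=1$ and $\theta=\max\{c,0\}/c'$.

We verify (H2) for the semigroup form. Let $i_m\in\Lambda_m$, and suppose that $x_{i_m}\rightharpoonup z$ along a subsequence. By (3.2) and Lemma 2.4(iii), $g(z)=0$ and $g_{i_m}\rightharpoonup0$. Hence $y_{i_m}\rightharpoonup z$. Since $y_{i_m}-Jy_{i_m}\to0$ by (3.2), demiclosedness gives $Jz=z$. Lemma 2.4(ii) and (3.4) now give $z\in\Omega$. Thus (H2) follows from Lemma 2.2(i).

For the mapping form, boundedness gives $x_{n+1}-TUx_n\to0$. By Lemma 2.2(ii), it suffices to prove $\operatorname{Fix}(TU)\subset\Omega$. For any $z$, with $y=z-2g(z)$, we have

$$\|Uz\|^2\le\|z\|^2-4e(z)-\|y-Jy\|^2. \tag{3.7}$$

If $z=TUz$, then $\|z\|\le\|Uz\|$, so $e(z)=0$ and $y=Jy$. Since $N$ is injective, Lemma 2.4(i) gives $g(z)=0$. Hence $z=Jz=Uz$, and then $Tz=z$. Proposition 3.1 completes the proof. □

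**Theorem 3.3** *Suppose that $A$ does not attain its norm. Let $\{\alpha_n\}$ and $\{s_n\}$ satisfy* (1.3), *and let $\{\delta_n\}$ be any positive null sequence. For each form of* (1.2) *there is a problem with $B_1=0$, $B_2$ the normal cone operator of a subspace, $f$ affine and $\Omega=\{0\}$, such that for the steps* (1.4) *and every $x_1$:*

(i) *if $c\ge\kappa_h$, then $\{x_n\}$ is unbounded;*

(ii) *if $c<\kappa_h$, then $\limsup_n\|(I-J_\lambda^{B_2})Ax_n\|/\delta_n=\infty$.*

*Proof* We first construct the problem. Put $\nu_n=\alpha_{n-1}+\alpha_n+1/s_n+\delta_n$. Choose finite intervals of integers $I_k\subset(k,\infty)$ such that

$$\nu_n\le k^{-2}\quad(n\in I_k),\qquad\sum_{n\in I_k}\alpha_n\ge k^2 .$$

Let $\eta_k=\min\{1/2,\mu/2,1/|I_k|\}$. Every norming sequence is weakly null, so after passing to a subsequence we may apply Lemma 2.6 with $\kappa'=\kappa_h$. Take $B_1=0$, take $B_2$ from (2.2), and let

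$$f(x)=\rho x+\gamma^{-1}\sum_{k\ge1}k^{-1}z_k .$$

Choose an orthogonal decomposition $H_1=X_0\oplus X_1\oplus X_2\oplus\cdots$ in which, for $k\ge1$, the space $X_k$ is separable, infinite-dimensional and contains $Y_k$. Let $P_k$ be the projection onto $X_k$. On $X_0$ use the semigroup $e^{-s}I$. On $X_k$ use the semigroup of Lemma 2.5 with $z=z_k$ and $\omega=1/\eta_k$. Their direct sum $\mathscr T$ is a nonexpansive semigroup, with continuous orbits by dominated convergence.

For the mapping form, take $T=Q$, where

$$Qx=\sum_{k\ge1}\|P_kx\|z_k .$$

This mapping is nonexpansive. In both forms the fixed point set consists of the vectors $\sum t_kz_k$ with $t_k\ge0$, and

$$\|W_ny-Qy\|\le\frac{2\|y\|}{s_n},\qquad\|P_k(W_ny-Qy)\|\le\frac{2\eta_k\|y\|}{s_n}\quad(k\ge1). \tag{3.8}$$

Let $p_k=\langle z_k,v_k\rangle$. Then $\kappa_hp_k^2\ge b(z_k)-\eta_k>0$. Since $\mathscr Z=\{v_k:k\ge1\}^\perp$, it follows that $\Omega=\{0\}$.

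Now suppose that $\{x_n\}$ is bounded. In the following estimates all constants are independent of both $n$ and $k$. Fix $k$ and write $a_n=\langle x_n,z_k\rangle$. We have $u_n=y_n$, and $\langle Bz_l,z_k\rangle=0$ for $l\ne k$. Hence (3.8) gives

$$a_{n+1}=\big(1-\alpha_n\langle Bz_k,z_k\rangle\big)\|P_ky_n\|+\alpha_n\Big(\gamma\rho a_n+\frac1k\Big)+O\Big(\eta_k+\frac{\alpha_n}{s_n}\Big).$$

The vector $z_k-2p_kv_k$ is a unit vector of $X_k$. By (2.2),

$$\begin{aligned}\|P_ky_n\|\ge\langle y_n,z_k-2p_kv_k\rangle&=a_n+(\tau_n\ell_k-2)p_k\langle x_n,v_k\rangle\\&=a_n+c\alpha_np_k\langle x_n,v_k\rangle+O(\eta_k).\end{aligned}$$

Therefore, once $\alpha_n\|B\|\le1$,

$$a_{n+1}-a_n\ge\alpha_n\Big[cp_k\langle x_n,v_k\rangle-b(z_k)a_n+\frac1k-K\nu_n\Big]-K\eta_k .$$

Put $t_n=\|P_ky_{n-1}\|\ge0$. By (3.3) and (3.8) at the preceding step,

$$P_kx_n=t_nz_k+O(\eta_k+\alpha_{n-1}). \tag{3.9}$$

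Since $b(z_k)=\kappa_hp_k^2+O(\eta_k)$, we arrive at

$$a_{n+1}-a_n\ge\alpha_n\Big[(c-\kappa_h)p_k^2t_n+\frac1k-K\nu_n\Big]-K\eta_k. \tag{3.10}$$

(i) If $c\ge\kappa_h$, the first term in the bracket can be dropped. For large $k$, summing over $I_k$ shows that $a_n$ increases by at least

$$k^2\Big(\frac1k-\frac K{k^2}\Big)-K=k-2K .$$

This contradicts $|a_n|\le\sup_j\|x_j\|$ as $k\to\infty$.

(ii) If $c<\kappa_h$, then $\{x_n\}$ is bounded by Theorem 3.2. Suppose that $\|DAx_n\|=O(\delta_n)$. By (2.2),

$$|\langle x_n,v_k\rangle|=(\ell_kL)^{-1/2}|\langle Ax_n,d_k\rangle|=O(\delta_n)$$

uniformly in $k$. Then (3.9) gives $p_k^2t_n=O(\nu_n+\eta_k)$. The first term in the bracket of (3.10) is absorbed by the error terms, and the same summation gives a contradiction. □

For norm-attaining operators a planar example suffices. It is an oscillator with one-sided dry friction.

**Theorem 3.4** *Suppose that $A$ attains its norm, and assume* (1.3) *and* (1.4) *with any $c\in\mathbb R$. There is a problem with $\Omega\neq\emptyset$ for which the mapping form does not converge strongly to $q$ from any $x_1$. The same holds for the semigroup form if $\dim H_1\ge2$ and $\liminf\alpha_ns_n>0$.*

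*Proof* Take a unit vector $v\in\ker N$ and the one-term version of (2.2), so that $g(x)=\langle x,v\rangle v$.

For the mapping form, let $B_1=0$, $T=I-2g$ and $f\equiv v/\gamma$. Then $\Omega=v^\perp$ and $q=0$. If $x_n\to0$, then

$$\langle x_{n+1},v\rangle=\langle x_n,v\rangle+\alpha_n+o(\alpha_n),$$

which contradicts $\sum\alpha_n=\infty$.

For the semigroup form, choose a plane $X\ni v$ and identify it with $\mathbb C$ so that $v=e^{i\pi/4}$. Let $\varphi(\zeta)=\max\{\operatorname{Im}\zeta,0\}$. The operator $\zeta\mapsto-i\zeta+\partial\varphi(\zeta)$ is maximal monotone, with full domain and zero set $[0,1]$. By [15, Theorem 3.1], the inclusion

$$\dot\zeta\in i\zeta-\partial\varphi(\zeta)$$

has a unique Lipschitz solution from each initial point. These solutions form a nonexpansive semigroup on $X$ with fixed point set $[0,1]$.

Orbits rotate counterclockwise at unit angular speed, about $0$ in the lower half-plane and about $1$ in the upper half-plane. Let $|\zeta|\le1$. If $\operatorname{Im}\zeta\le0$, the orbit stops at $|\zeta|$ within time $\pi$. If $\operatorname{Im}\zeta>0$, it reaches $1-|\zeta-1|\in[-1,1]$ within time $\pi$, and the preceding case applies. Thus $Q=T(2\pi)$ satisfies, for $|\zeta|\le1$,

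$$Q\zeta\in[0,1],\qquad|M_s\zeta-Q\zeta|\le\frac{4\pi|\zeta|}s,\qquad Q\zeta=|\zeta|\ \text{ if }\operatorname{Im}\zeta\le0 .$$

Extend the semigroup by the identity on $X^\perp$. Take $B_1=\partial\iota_X$ and $f\equiv1/\gamma\in X$. Then $\Omega=[0,1]\cap v^\perp=\{0\}$. With $\zeta_n=P_Xx_n$, we have

$$u_n=-i\bar\zeta_n+O(\alpha_n|\zeta_n|).$$

Suppose that $x_n\to0$. Since $1/s_n=O(\alpha_n)$,

$$\zeta_{n+1}=Qu_n+\alpha_n+o(\alpha_n).$$

As $Qu_n\ge0$, this gives $\zeta_n/|\zeta_n|\to1$, and hence $u_n/|\zeta_n|\to-i$. For large $n$ we therefore have $Qu_n=|u_n|=|\zeta_n|+o(\alpha_n)$. It follows that $|\zeta_{n+1}|\ge|\zeta_n|+\alpha_n/2$, again a contradiction. □

The semigroups in the last two theorems are nonlinear. The next result shows that this cannot be avoided in general.

**Theorem 3.5** *Let $A\ne0$ be arbitrary, and consider the semigroup form under* (1.3) *and* (1.4).

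(i) *If $c<\kappa_a$, the semigroup is linear and $\Omega\ne\emptyset$, then $x_n\to q$. The operators $B_1$, $B_2$ and $f$ need not be linear.*

(ii) *If $c>\kappa_a$, there is a problem with $T(s)\equiv I$ and $\Omega=\{0\}$ for which $\{x_n\}$ is unbounded for some $x_1$.*

*Proof* (i) Let $q=0$. Choose $c'$ with $\max\{c,0\}<c'<\kappa_a$, and $\eta>0$ such that $b\ge c'$ on $S_\eta$. Distinguishing the same two cases as in Theorem 3.2, we obtain

$$c'\|g_n\|^2\le b(g_n)+(c'/\eta)\Delta_n .$$

Write $2g_n=x_n-x_{n+1}+\xi_n$, where $\xi_n=x_{n+1}-y_n-c\alpha_ng_n$. By Lemma 2.3, (3.2) and (3.3),

$$\|w_n-u_n\|^2\le K_0\Delta_n,\qquad\|\xi_n\|^2\le K\Delta_n+K\alpha_n^2(1+r_n).$$

For every $\delta>0$, Young's inequality and the parallelogram law for $b$ give

$$b(g_n)\le(1+\delta)\,\frac{b(x_n)+b(x_{n+1})}2+K_\delta\|\xi_n\|^2 .$$

For small $\delta$, this proves (H1) with $\sigma=1/2$ and $\theta=(1+\delta)\max\{c,0\}/c'<1$.

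On the blocks in (H2),

$$\|x_{i+1}-Ux_i\|\le\|x_{i+1}-w_i\|+\|w_i-u_i\|+|c|\alpha_i\|g_i\|\to0$$

uniformly. By Lemmas 2.2(ii) and 2.4(ii), the weak cluster points of the block means lie in $\mathscr Z$. By (3.4) and Lemma 2.2(i), they also lie in $\operatorname{Fix}(\mathscr T)$. Proposition 3.1 applies.

(ii) Take a norming sequence with $b(\hat v_j)\to\kappa_a$ and $\hat v_j\rightharpoonup v\in\ker N$.

If $v=0$, pass to a subsequence and apply Lemma 2.6 with $\kappa=\kappa_a$ and $\eta_k\to0$. Take $B_2$ from (2.2).

If $v\ne0$, then $N(\hat v_j-v)\to0$ and $\|\hat v_j-v\|^2\to1-\|v\|^2$. Hence

$$\kappa_a-b(v)=\lim_jb(\hat v_j-v)\ge\kappa_a(1-\|v\|^2).$$

Since $b(v)\ge\kappa_a\|v\|^2$ by the definition of $\kappa_a$, equality holds. In this case use the one-term version of (2.2) with $v_1=v/\|v\|$.

In either case, let $X$ be the closed span of the $v_k$. Take $B_1=\partial\iota_X$, $T(s)=I$ and $f=-\rho'I$, where $0<\rho'\le\rho$. Then $\Omega=\{0\}$, the iteration is linear, and

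$$\langle x_{n+1},v_k\rangle=-\big[\alpha_n\gamma\rho'+(1-\alpha_n\langle Bv_k,v_k\rangle)(\tau_n\ell_k-1)\big]\langle x_n,v_k\rangle .$$

As $k\to\infty$ the bracket tends to

$$m_n=\alpha_n\gamma\rho'+\big(1-\alpha_n(\kappa_a+\gamma\rho)\big)(1+c\alpha_n)=1+\big(c-\kappa_a-\gamma(\rho-\rho')\big)\alpha_n+O(\alpha_n^2),$$

and in the one-term case it equals $m_n$. Choose $\rho'$ so close to $\rho$ that the coefficient of $\alpha_n$ is positive, avoiding the countably many values for which some $m_n$ vanishes. The linear map $x_1\mapsto x_{n+1}$ has norm at least $|m_1\cdots m_n|$, which tends to infinity. The uniform boundedness principle supplies the required $x_1$. □

**Corollary 3.6** *Let $\dim H_1\ge2$. For a fixed $A\neq0$, the following are equivalent.*

(a) *$A$ does not attain its norm.*

(b) *Theorem WC holds for the semigroup form with $\epsilon=2/L$.*

(c) *Theorem WC holds for the mapping form with $\epsilon=2/L$.*

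(d) *With $\epsilon=2/L$, the iteration* (1.1) *converges weakly to a point of $\mathscr Z$ for all $B_1$, $B_2$ and $x_1$ with $\mathscr Z\neq\emptyset$.*

*Proof* Since $\kappa_h>0$, Theorem 3.2 with $c=0$ shows that (a) implies (b) and (c). The converses follow from Theorem 3.4 with $\alpha_n=(n+1)^{-1/2}$ and $s_n=n$. These parameters satisfy the hypotheses of Theorem WC.

Assume (a) and translate so that $0\in\mathscr Z$. The iteration (1.1) is $x_{n+1}=Ux_n$. Summing (3.7) gives $e(x_n)\to0$ and $y_n-Jy_n\to0$, where $y_n=x_n-2g(x_n)$. By Lemma 2.4 and demiclosedness, all weak cluster points lie in $\mathscr Z$. The distance from $x_n$ to each point of $\mathscr Z$ is nonincreasing, so Opial's lemma gives (d).

If (a) fails, take $B_1=0$, $g(x)=\langle x,v\rangle v$ with a unit vector $v\in\ker N$, and $x_1=v$. Then $x_n=(-1)^{n-1}v$, so (d) fails. □

**Remark 3.1** Theorems 3.2 and 3.5(i) do not need the condition $|s_n-s_{n-1}|=o(\alpha_ns_n)$. The counterexamples remain valid when it is imposed, since the parameter sequences are prescribed in advance.

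**Remark 3.2** We make no claim in two borderline situations. One is $c=\kappa_a$ for linear semigroups. The other is the semigroup form with a nonlinear semigroup, a norm-attaining $A$ and $\liminf\alpha_ns_n=0$.

## 4 An example

Both thresholds can be computed exactly for a difference operator.

**Example 4.1** Let $H_1=H_2=\ell^2(\mathbb Z)$ and $(Ax)_j=x_{j+1}-x_j$. Then $L=4$ and

$$4\|x\|^2-\|Ax\|^2=\sum_j(x_{j+1}+x_j)^2. \tag{4.1}$$

The right side vanishes only for $x=0$, so $A$ does not attain its norm.

Let $(Bx)_j=(\gamma\rho+\omega_j)x_j$, where $\{\omega_j\}$ is positive and $p$-periodic. For $v\in S_\eta$, (4.1) shows that the $\ell^2$-norms of $v$ on neighboring residue classes modulo $p$ differ by at most $2\sqrt\eta$. As $\eta\downarrow0$, the squared norm on each class therefore tends uniformly to $1/p$. Hence

$$\kappa_h=\Big(\frac1p\sum_{j=1}^p\frac1{\omega_j}\Big)^{-1},\qquad\kappa_a=\frac1p\sum_{j=1}^p\omega_j .$$

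**Table 1** Exact thresholds for $p=2$ and $(\omega_1,\omega_2)=(1,M)$

| $M$ | 1 | 3 | 9 | 99 |
|---|---|---|---|---|
| All semigroups: $\kappa_h=2M/(1+M)$ | 1 | 1.5 | 1.8 | 1.98 |
| Linear semigroups: $\kappa_a=(1+M)/2$ | 1 | 2 | 5 | 50 |

The ratio $\kappa_a/\kappa_h$ is unbounded as $M\to\infty$. For $M=9$, the steps $\epsilon_n=(1+\alpha_n)/2$ correspond to $c=2$. They give strong convergence for every solvable problem with a linear semigroup. For the nonlinear semigroup of Theorem 3.3, the same steps give unbounded iterates from every starting point.
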